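# Axiomatic Characterization of the Hamming and Jaccard Distances Without Independent Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hamming and Jaccard distances were recently characterized by seven axioms each. Both characterizations rely on *Independent Symmetry*, an axiom that their authors go on to question. We determine how much of it is needed. For the Hamming distance, we delete the axiom and find all measures that satisfy the other six. They are exactly the normalized absolute seminorms of two quantities: the Hamming distance and the difference in saturation. Consequently, a comparison at a single pair of vectors of length two can replace Independent Symmetry, and Zero-One Symmetry can be weakened at the same time. For the Jaccard distance, we replace Independent Symmetry by the same kind of comparison and determine exactly which sets of comparisons suffice. In contrast to the Hamming case, no finite set does. Finally, for each distance, we find all sets of pairs whose values identify it.

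## 1 Introduction

Choosing a dissimilarity measure for binary vectors is a basic step in clustering, classification, and the analysis of approval elections. An axiomatic characterization makes the assumptions behind this choice explicit, and it says more when those assumptions are weaker.

The authors of [1] characterize the Hamming distance by *Anonymity*, *Scaling*, *Independent Symmetry*, *Zero-One Symmetry*, *Convergence*, *Triangle Inequality*, and *Normalization* (their Theorem 3.8). With *Add Zero* in place of Zero-One Symmetry, they obtain the Jaccard distance (their Theorem 4.2). Independent Symmetry carries much of the weight. Together with Anonymity, it says that the two set differences matter only through the sum of their sizes, which is already the numerator of both distances. The same authors argue that it is often undesirable, but leave open what the other axioms imply without it.

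Our main result answers this question completely for the Hamming axioms (Theorem 3.5). We then strengthen both characterizations (Theorems 3.6 and 4.2). For this we use a one-sided consequence of Independent Symmetry, which we call *Nesting*, and we require it only at selected pairs of vectors. These three theorems assume no continuity, no monotonicity, and not even $f(x,y)=f(y,x)$. Table 1 summarizes the results. Proofs that are sketched or omitted in the main text are given in full in Appendix A.

**Table 1:** What is needed to obtain each distance.

| | Hamming | Jaccard |
|---|---|---|
| Independent Symmetry is weakened to | Nesting at any one balanced pair | Nesting at balanced pairs whose distances include 1 and are dense in $[0,1]$ (necessary and sufficient) |
| Zero-One Symmetry is weakened to | Zero Convergence | not used |
| Finitely many instances of Independent Symmetry suffice | ✓ | ✗ |

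## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$.

### 2.1 Binary Vectors

For $x\in\{0,1\}^n$, let $A_x=\{i\in[n]:x_i=1\}$. The *saturation* of $x$ is $|A_x|/n$. We use $\bar x$, $x\wedge y$, and $x\vee y$ for the coordinatewise negation, minimum, and maximum. Concatenation is denoted by $x\circ y$, and $k$-fold repetition by $x^k$.

For a pair $x,y\in\{0,1\}^n$, we put

$$b=|A_x\setminus A_y|,\qquad c=|A_y\setminus A_x|,\qquad u=|A_x\cup A_y|.$$

The pair is *nested* if $b=0$ or $c=0$, and *balanced* if $b=c>0$. If $u>0$, its *profile* is $(\beta,\gamma)=(b/u,c/u)$. We add subscripts, as in $\beta_{xy}$, when several pairs are involved.

### 2.2 Dissimilarity Measures

A *dissimilarity measure* $f$ assigns a nonnegative real number to each ordered pair of binary vectors of equal length. It is *symmetric* if $f(x,y)=f(y,x)$ for all pairs. The Hamming distance, the Jaccard distance, and the *saturation gap* are

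$$H(x,y)=\frac{b+c}{n},\qquad J(x,y)=\frac{b+c}{u},\qquad D(x,y)=\frac{|b-c|}{n}.$$

The formula for $J$ is undefined when both vectors are zero. Even the axioms of [1] do not fix this value, as both 0 and 1 are consistent with them. Thus $f=J$ always means equality on all pairs with $u>0$. We give $J$, and every measure that we define through profiles, the value 0 when $u=0$.

## 3 Axiomatic Characterization of the Hamming Distance

We first recall the seven axioms used in [1].

**Definition 3.1** (Axioms of [1]). The following are required for all $n,k\ge1$, all $x,y,z\in\{0,1\}^n$, and all permutations $\pi$ of the coordinates.

- *Anonymity:* $f(\pi(x),\pi(y))=f(x,y)$.
- *Scaling:* $f(x^k,y^k)=f(x,y)$.
- *Independent Symmetry:* exchanging $x_i$ with $y_i$, for any one $i\in[n]$, leaves $f(x,y)$ unchanged.
- *Zero-One Symmetry:* $f(\bar x,\bar y)=f(x,y)$.
- *Convergence:* $f(x\circ(1)^n,y\circ(1)^n)\le f(x,y)/2$.
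- *Triangle Inequality:* $f(x,z)\le f(x,y)+f(y,z)$.
- *Normalization:* $f((0),(1))=1$.

Our first new axiom says that agreement on zeros also brings vectors closer. It does not ask that zeros and ones be interchangeable.

**Definition 3.2** (Zero Convergence). A measure $f$ satisfies *Zero Convergence* if, for all $x,y\in\{0,1\}^n$,

$$f(x\circ(0)^n,y\circ(0)^n)\le f(x,y)/2 .$$

Given Convergence, this follows from Zero-One Symmetry by negating both vectors. It is strictly weaker, as the measure $c/n$ shows.

Our second axiom compares a balanced pair with the nested pair that has the same intersection and union. It says that the nested pair is at least as close, which is the first of the two preferences discussed in Section 5 of [1].

**Definition 3.3** (Nesting). Let $S$ be a set of balanced pairs. A measure $f$ satisfies *$S$-Nesting* if, for every $(x,y)\in S$,

$$\max\{f(x\wedge y,\,x\vee y),\ f(x\vee y,\,x\wedge y)\}\le f(x,y).$$

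For example, let $S$ consist of the single pair $((1,0),(0,1))$. Then the whole axiom says that neither $f((0,0),(1,1))$ nor $f((1,1),(0,0))$ exceeds $f((1,0),(0,1))$. Independent Symmetry implies $S$-Nesting for every $S$.

Before using Nesting, we describe the measures that are possible without it.

**Definition 3.4** (Gauge). A function $N:\mathbb Q_{\ge0}^2\to\mathbb R_{\ge0}$ is a *gauge* if, for all $b,c,b',c',t\in\mathbb Q_{\ge0}$,

$$N(tb,tc)=tN(b,c),\qquad N(b+b',c+c')\le N(b,c)+N(b',c'),\qquad N(b,c)\le N(b+t,c+t).$$

A seminorm on $\mathbb R^2$ is *absolute* if it is unchanged when either coordinate changes sign.

**Theorem 3.5.** *Let $f$ be a dissimilarity measure.*

*(a) $f$ satisfies Anonymity, Scaling, Convergence, Zero Convergence, and Triangle Inequality if and only if $f(x,y)=N(b,c)/n$ for a gauge $N$.*

*(b) $f$ satisfies Anonymity, Scaling, Convergence, Zero-One Symmetry, and Triangle Inequality if and only if*

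$$f(x,y)=\big\|\big(H(x,y),D(x,y)\big)\big\|$$

*for an absolute seminorm on $\mathbb R^2$. In this case, Normalization is equivalent to $\|(1,1)\|=1$.*

*Proof sketch.* By Anonymity and Scaling, $f$ depends only on $b/n$, $c/n$, and the saturation of $x$. The difficulty is to prove homogeneity and to remove the saturation. View a pair as a move that turns $x$ into $y$, and hence crosses an interval of saturations. The two convergence axioms place a small copy of this move in every dyadic interval, at no greater cost per unit of size. These copies can cover almost all of any other interval, and the uncovered part is cheap to cross. Thus any move can imitate any proportional move. Balanced moves keep the saturation fixed and need a separate argument. The full proof is in Appendix A.1. □

This gives our strengthening of Theorem 3.8 of [1].

**Theorem 3.6.** *Let $S$ be any nonempty set of balanced pairs, for instance a single pair. A dissimilarity measure $f$ satisfies Anonymity, Scaling, Convergence, Zero Convergence, Triangle Inequality, Normalization, and $S$-Nesting if and only if $f=H$.*

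*Proof.* The function $b+c$ is a gauge, and $H$ satisfies Normalization and $S$-Nesting.

Conversely, write $f=N(b,c)/n$ by Theorem 3.5. Nesting at one pair, homogeneity, and subadditivity give

$$2\max\{N(0,1),N(1,0)\}\le N(1,1)\le N(0,1)+N(1,0).$$

Since $N(0,1)=1$, we get $N(1,0)=1$ and $N(1,1)=2$. Hence $N(b,c)\le b+c$ for all $b,c$. The reverse inequality follows from

$$2(b+c)=N(b+c,b+c)\le N(b,c)+N(c,b)\le N(b,c)+b+c. \qquad\square$$

The weaker axioms remain independent.

**Theorem 3.7.** *None of the seven axioms in Theorem 3.6 follows from the other six.*

## 4 Axiomatic Characterization of the Jaccard Distance

The Jaccard distance ignores coordinates on which both vectors are zero.

**Definition 4.1** (Add Zero [1]). A measure $f$ satisfies *Add Zero* if $f(x\circ(0),y\circ(0))=f(x,y)$ for all pairs $x,y$.

Nesting can replace Independent Symmetry here as well, but one pair is no longer enough. The next theorem says exactly which sets of pairs are. Its "if" direction strengthens Theorem 4.2 of [1].

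**Theorem 4.2.** *Let $S$ be a set of balanced pairs, and let $T=\{J(x,y):(x,y)\in S\}$. The Jaccard distance is the only dissimilarity measure satisfying Anonymity, Scaling, Add Zero, Convergence, Triangle Inequality, Normalization, and $S$-Nesting if and only if $1\in T$ and $T$ is dense in $[0,1]$.*

*Proof sketch.* The first five axioms make $f$ a function of the profile that is continuous except possibly at $(0,1)$ and $(1,0)$. If $T$ is as stated, Nesting then gives $f\le J$, with equality at balanced pairs of arbitrarily small distance. However, if $f\le J$ and the inequality is strict anywhere, then it is strict at every non-nested pair of sufficiently small distance. So $f=J$. For the converse, we compute the slack in the triangle inequality for $J$ and use it to construct other metrics. The full proof is in Appendices A.2–A.4. □

**Theorem 4.3.** *For nonempty $S$, none of the seven axioms in Theorem 4.2 follows from the other six.*

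## 5 Consequences of Rejecting Independent Symmetry

Let $\mathcal H$ be the class of measures satisfying all axioms of Definition 3.1 except possibly Independent Symmetry. By Theorem 3.5, they are all symmetric. Let $\mathcal J$ be the class of symmetric measures satisfying Anonymity, Scaling, Add Zero, Convergence, Triangle Inequality, and Normalization.

One number controls how far a member of $\mathcal H$ can be from the Hamming distance.

**Proposition 5.1.** *Let $f\in\mathcal H$ and $\theta=f((1,0),(0,1))$. Then $\theta\in[0,1]$ and*

$$\max\{\theta H,D\}\le f\le\theta H+(1-\theta)D.$$

*Both bounds are themselves members of $\mathcal H$ with the same value of $\theta$.*

One reason given in [1] for rejecting Independent Symmetry is to let a nested pair be strictly closer than the corresponding balanced pair. This is impossible in either class.

**Proposition 5.2.** *If $f\in\mathcal H\cup\mathcal J$ and $(x,y)$ is balanced, then $f(x,y)\le f(x\wedge y,x\vee y)$.*

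Finally, we ask which values single out each distance. A set $P$ of pairs of distinct vectors *identifies* $H$ if no other member of $\mathcal H$ agrees with $H$ on $P$. We define *identifies $J$* in the same way, using $\mathcal J$.

**Theorem 5.3.** *A set $P$ identifies $H$ if and only if it contains a non-nested pair. It identifies $J$ if and only if both of the following hold:*

*(i) $P$ contains non-nested pairs of arbitrarily small Jaccard distance;*

*(ii) for every $t\in(1/2,1)$, the closure of the set of profiles of $P$ contains $(0,t)$ or $(t,0)$.*

**Example 5.4.** Fix an integer $m\ge1$ and let

$$f=J-\tfrac13\min\{\beta,\gamma\}\,\big(\tfrac1m-J\big)_+ .$$

By Lemma A.7, this is a metric in $\mathcal J$ that differs from $J$. Yet it equals $J$ on all vectors of length at most $m$. So no finite set of instances of Independent Symmetry can replace that axiom in the Jaccard characterization. For the Hamming distance, the single instance $f((1,0),(0,1))=f((0,0),(1,1))$ can.

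## 6 Related Work

The closest work is [1], to which we owe the framework and all axioms except Zero Convergence and Nesting. Its two characterizations follow from Theorems 3.6 and 4.2, and our proofs do not use them. The proof sketch in the main text of [1] uses Zero-One Symmetry to merge the numbers of common ones and common zeros into their sum. That axiom by itself only allows the two numbers to be exchanged. Lemmas A.1 and A.2 justify the merging using the other axioms.

Gerasimou [2] characterizes the Jaccard distance by three axioms, one of which prescribes the marginal effect of a disagreement. In our characterization, as in [1], Normalization is the only axiom that prescribes a value.

Particular measures of the kinds studied here are known to be metrics. Yang et al. [5] prove this for $(b^p+c^p)^{1/p}$ with $p\ge1$, and for its quotient by $u$. Up to normalization, the former is the $p$-Hamming measure of [1]. Kjos-Hanssen [4] determines when $\alpha\min\{b,c\}+(1-\alpha)\max\{b,c\}$ satisfies the triangle inequality, and which symmetric Tversky dissimilarities are metrics. These works start from a parametric formula, whereas Theorem 3.5 derives the formula from axioms.

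Two of our tools are classical. The covering in Lemma A.2 is an elementary form of the exhaustion argument behind Vitali's covering theorem. Identity (8) refines the Venn-diagram proof of the triangle inequality for $J$, as given by Gilbert [3].

## 7 Conclusions

We have weakened Independent Symmetry in both characterizations and found exactly where its replacement must be imposed. The outcome separates the two distances. Without Independent Symmetry, the Hamming axioms leave a family of seminorms, in which one value identifies $H$. The Jaccard axioms allow local perturbations, so that no finite set of values identifies $J$. We have not obtained a closed formula for all members of $\mathcal J$, and finding one is a natural next question.

## References

[1] Anonymous. Axiomatic characterization of the Hamming and Jaccard distances. Manuscript submitted to NeurIPS, 2025.

[2] G. Gerasimou. Characterization of the Jaccard dissimilarity metric and a generalization. *Discrete Applied Mathematics*, 355:57–61, 2024.

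[3] G. Gilbert. Distance between sets. *Nature*, 239(5368):174, 1972.

[4] B. Kjos-Hanssen. Interpolating between the Jaccard distance and an analogue of the normalized information distance. arXiv:2111.02498.

[5] R. Yang, Y. Jiang, S. Mathews, E. A. Housworth, M. W. Hahn, and P. Radivojac. A new class of metrics for learning on real-valued and structured data. arXiv:1603.06846.

## A Proofs

### A.1 Proof of Theorem 3.5

Suppose that $f$ satisfies the five axioms of part (a). Call a triple $(w;b,c)$ of nonnegative rationals *feasible* if $b\le w\le1-c$. The feasible triples are exactly those of the form

$$\big(|A_x|/n;\ |A_x\setminus A_y|/n,\ |A_y\setminus A_x|/n\big).$$

Two pairs with the same triple differ only by a permutation once both are repeated to a common length. By Anonymity and Scaling, $f$ is therefore a function $C(w;b,c)$ of the triple. We use three of its properties.

*Splitting.* Let $(w;b,c)$ be feasible, and write $(b,c)=\sum_{i=1}^m(b_i,c_i)$ as a sum of nonnegative rational *steps*. Put $w_1=w$ and $w_{i+1}=w_i-b_i+c_i$. Then each $(w_i;b_i,c_i)$ is feasible, and

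$$C(w;b,c)\le\sum_{i=1}^m C(w_i;b_i,c_i).\tag{1}$$

To see this, realize the triple by a pair whose length is a common denominator of all these numbers. Divide the two set differences into parts of the given sizes, flip the parts in turn, and apply Triangle Inequality.

*Halving.* For feasible $(w;b,c)$ and integers $k\ge0$ and $0\le j<2^k$,

$$C\Big(\frac{w+j}{2^k};\frac b{2^k},\frac c{2^k}\Big)\le 2^{-k}\,C(w;b,c).\tag{2}$$

For $k=1$, the two cases are Zero Convergence and Convergence. The general case follows by induction.

*Transposition.* The measure $(x,y)\mapsto f(y,x)$ satisfies the same five axioms. Passing to it exchanges the roles of $b$ and $c$.

Let $L=\max\{f((0),(1)),f((1),(0))\}$.

**Lemma A.1.** *Every feasible triple satisfies $C(w;b,c)\le L(b+c)$.*

*Proof.* For rationals $0\le s\le t\le1$, put $e(s,t)=C(s;0,t-s)-L(t-s)$. Then $e(0,1)\le0$. By (2), after splitting at $1/2$ in the third case,

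$$e(s,t)\le\begin{cases}\frac12e(2s,2t)&\text{if }t\le\frac12,\\[2pt] \frac12e(2s-1,2t-1)&\text{if }s\ge\frac12,\\[2pt] \frac12e(2s,1)+\frac12e(0,2t-1)&\text{if }s\le\frac12\le t.\end{cases}\tag{3}$$

Fix $n$ and restrict $s,t$ to the finite grid $\{0,1/n,\dots,1\}$. All arguments on the right of (3) stay in this grid. Let $M_0$, $M_1$, and $M$ be the maxima over the grid of $e(0,t)$, $e(s,1)$, and $e(s,t)$, respectively.

Since $e(0,1)\le0$, inequality (3) gives $M_0\le M_0/2$ and $M_1\le M_1/2$. So $M_0,M_1\le0$. Applying (3) again gives $M\le\max\{M/2,0\}$, and so $M\le0$.

As $n$ was arbitrary, $C(w;0,c)\le Lc$ always. Transposition gives $C(w;b,0)\le Lb$, and (1) combines the two bounds. □

**Lemma A.2.** *Let $(v;b,c)$ and $(w;rb,rc)$ be feasible, where $(b,c)\ne(0,0)$ and $r>0$ is rational. Then $C(w;rb,rc)=r\,C(v;b,c)$.*

*Proof.* It suffices to prove "$\le$", since the two triples can be exchanged. By transposition, we may assume $c\ge b$.

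*Case 1: $c>b$.* Let $\delta=c-b$. By feasibility, both $[v,v+\delta]$ and $W=[w,w+r\delta]$ lie in $[0,1]$. A *copy of level $k$* is an interval

$$\Big[\frac{v+j}{2^k},\frac{v+\delta+j}{2^k}\Big],\qquad 0\le j<2^k.$$

It occupies a fraction $\delta$ of the dyadic interval $[j/2^k,(j+1)/2^k]$.

We claim that finitely many copies inside $W$, with disjoint interiors, can cover all but an arbitrarily small length of $W$. Suppose that the part not yet covered is a finite union of intervals of total length $\ell>0$. For large $k$, the dyadic intervals of length $2^{-k}$ contained in this part have total length at least $\ell/2$. Adding the copy inside each of them leaves at most $(1-\delta/2)\ell$ uncovered. Repeating this proves the claim.

Take such a family, with levels $k_1,\dots,k_m$, and put $\rho=\sum_i2^{-k_i}$. The uncovered length is $(r-\rho)\delta$. So $\rho\le r$, and $\rho$ can be made arbitrarily close to $r$.

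Traverse $W$ from left to right. Cross a copy of level $k$ by the step $2^{-k}(b,c)$, and cross a gap of length $\ell$ by the step $(0,\ell)$. Each step raises the saturation by exactly the length crossed. Finish with the step $(r-\rho)(b,b)$. All steps are rational, and their sum is

$$\rho(b,c)+(r-\rho)(0,\delta)+(r-\rho)(b,b)=r(b,c).$$

Apply (1), bounding the steps on copies by (2) and the other steps by Lemma A.1. This gives

$$C(w;rb,rc)\le\rho\,C(v;b,c)+L(r-\rho)(b+c).$$

Now let $\rho\to r$.

*Case 2: $b=c>0$.* Take $k$ with $2^{-k}<rb$. Choose $0\le j<2^k$ such that $w'=(v+j)/2^k$ satisfies $\eta:=|w'-w|\le2^{-k}$. Write $rb-\eta=mb2^{-k}+t$ with an integer $m\ge0$ and $0\le t<b2^{-k}$.

Move from saturation $w$ to $w'$ by the step $(0,\eta)$ or $(\eta,0)$. Take $m$ steps $2^{-k}(b,b)$, all of which start at saturation $w'$. Then take the other of the steps $(0,\eta)$ and $(\eta,0)$, and finally the step $(t,t)$. These steps sum to $(rb,rb)$. By (1), (2), and Lemma A.1,

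$$C(w;rb,rb)\le m2^{-k}C(v;b,b)+2L(\eta+t)\le r\,C(v;b,b)+4L2^{-k}.$$

Now let $k\to\infty$. □

*Proof of Theorem 3.5(a).* Put $N(0,0)=0$. For $(b,c)\neq(0,0)$, put $N(b,c)=C(w;rb,rc)/r$, where $r>0$ and $w$ are any rationals that make the triple feasible. One choice is $r=1/(b+c)$ and $w=rb$. By Lemma A.2, $N$ is well defined and homogeneous. Lemma A.1 gives $C(w;0,0)=0$, so $C(w;b,c)=N(b,c)$ for all feasible triples. Subadditivity follows from (1) after rescaling.

For the third property of a gauge, we may assume by homogeneity that $b,c,t$ are even integers, not all zero. Choose $x,y,z$ so that the patterns $x_iy_iz_i$ occur as follows:

- $100$ and $110$ occur $b/2$ times each;
- $001$ and $011$ occur $c/2$ times each;
- $101$ and $010$ occur $t/2$ times each.

The set differences of $(x,z)$ have sizes $(b,c)$. Those of $(x,y)$ and of $(y,z)$ have sizes $\frac12(b+t,c+t)$. Triangle Inequality gives $N(b,c)\le N(b+t,c+t)$.

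Conversely, let $N$ be a gauge. The measure $N(b,c)/n$ satisfies Anonymity and Scaling, and it satisfies both convergence axioms with equality. For any $x,y,z$,

$$(b_{xy},c_{xy})+(b_{yz},c_{yz})=(b_{xz}+t,\,c_{xz}+t),$$

where $t$ counts the coordinates with $x_i=z_i\ne y_i$. The second and third properties of a gauge now give Triangle Inequality. □

*Proof of Theorem 3.5(b).* The axioms imply Zero Convergence, so part (a) provides a gauge $N$. Negation exchanges $b$ and $c$, so Zero-One Symmetry means $N(b,c)=N(c,b)$. We have

$$N(b+t,c)\le N(b,c)+tN(1,0),\qquad N(b,c)\le N(b+t,c+t)\le N(b+t,c)+tN(0,1).$$

Thus $N$ is Lipschitz, and it extends to $\mathbb R_{\ge0}^2$ with the same properties.

On the cone $|\delta|\le s$, put $K(s,\delta)=N\big(\frac{s+\delta}2,\frac{s-\delta}2\big)$. This function is positively homogeneous, subadditive, even in $\delta$, and nondecreasing in $s$. Define

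$$\|(s,\delta)\|=K(\max\{|s|,|\delta|\},\delta).$$

The maximum is subadditive, and $K$ is subadditive and nondecreasing in its first argument. Hence this is an absolute seminorm. By construction, $f=\|(H,D)\|$.

Conversely, an absolute seminorm is convex and even in $s$, and hence nondecreasing in $s\ge0$. So $\|(b+c,b-c)\|$ is a gauge that is symmetric in $b$ and $c$, and part (a) applies. Finally, $f((0),(1))=\|(1,1)\|$. □

### A.2 Measures Satisfying Add Zero

Under Anonymity, Scaling, and Add Zero, the value of $f$ at a pair with $u>0$ depends only on its profile. Indeed, we can delete the common zeros and then repeat to a common length. We denote this value by $F(\beta,\gamma)$, for rationals $\beta,\gamma\ge0$ with $\beta+\gamma\le1$. Conversely, every nonnegative $F$ defines a measure satisfying these three axioms. The Jaccard distance corresponds to $\beta+\gamma$.

Appending $n$ common ones multiplies the profile by $u/(u+n)$. By repetition and added zeros, this factor can be any rational in $(0,1/2]$. So Convergence is equivalent to

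$$F(s\beta,s\gamma)\le\tfrac12F(\beta,\gamma)\qquad\text{for all rational }s\in(0,\tfrac12].\tag{4}$$

Note that (4) gives $F(0,0)=0$, which also covers Convergence at pairs with $u=0$.

In this subsection, $f$ satisfies these four axioms and Triangle Inequality. Put $g(t)=F(0,t)$ and $h(t)=F(t,0)$. Going from $x$ to $y$ through $x\vee y$ gives

$$F(\beta,\gamma)\le h(\beta)+g(\gamma).\tag{5}$$

We regard finitely many half-open subintervals of $[0,1)$ with rational endpoints as vectors, by cutting $[0,1)$ into sufficiently fine equal cells. The pair $X=[0,1-\gamma)$, $Y=[\beta,1)$ has profile $(\beta,\gamma)$. Let $X',Y'$ correspond in the same way to $(\beta',\gamma')$. Then

$$F(\beta,\gamma)\le f(X,X')+F(\beta',\gamma')+f(Y',Y).\tag{6}$$

When all four coordinates are less than 1, we also have

$$J(X,X')=\frac{|\gamma-\gamma'|}{1-\min\{\gamma,\gamma'\}},\qquad J(Y',Y)=\frac{|\beta-\beta'|}{1-\min\{\beta,\beta'\}}.\tag{7}$$

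**Lemma A.3.** *For rational $t\in[0,1)$, we have $g(t)\le-g(1)\ln(1-t)$ and $h(t)\le-h(1)\ln(1-t)$. Moreover, $F$ is continuous at every profile other than $(0,1)$ and $(1,0)$.*

*Proof.* The bounds hold at $t=0$, so let $t>0$. For $k\ge1$, repeated use of (4) gives $g(s)\le2^{-k}g(1)$ whenever $s\le2^{-k}$. Put

$$m=\lceil-2^k\ln(1-t)\rceil,\qquad \ell_i=\max\{1-t,(1-2^{-k})^i\}.$$

Then $\ell_0=1$ and $\ell_m=1-t$. Each step of the chain $[0,\ell_m)\subseteq\dots\subseteq[0,\ell_0)$ has a profile $(0,s)$ with $s\le2^{-k}$. Hence $g(t)\le m2^{-k}g(1)$. Letting $k\to\infty$ proves the bound on $g$. The reversed chain gives the bound on $h$.

By (5), it follows that $f(x,y)\to0$ whenever $J(x,y)\to0$ along pairs with $u>0$. Continuity now follows from (7) and from (6), applied in both directions. □

**Lemma A.4.** *Suppose that $f\le J$ on all pairs with $u>0$, with equality at non-nested pairs of arbitrarily small Jaccard distance. Then $f=J$.*

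*Proof.* Otherwise, $F(\beta_0,\gamma_0)\le(1-\eta)(\beta_0+\gamma_0)$ for some $\eta\in(0,1)$ and some $(\beta_0,\gamma_0)\ne(0,0)$. Take any profile with $0<\beta,\gamma<\eta$. Choose $k$ so that $(\beta',\gamma')=2^{-k}(\beta_0,\gamma_0)$ satisfies $\beta'\le\beta$ and $\gamma'\le\gamma$. By (4), $F(\beta',\gamma')\le(1-\eta)(\beta'+\gamma')$. By (7),

$$f(X,X')\le\frac{\gamma-\gamma'}{1-\gamma'}=\gamma-\frac{\gamma'(1-\gamma)}{1-\gamma'}\le\gamma-\gamma'(1-\gamma).$$

Likewise, $f(Y',Y)\le\beta-\beta'(1-\beta)$. Substituting into (6) gives

$$F(\beta,\gamma)\le\beta+\gamma-\beta'(\eta-\beta)-\gamma'(\eta-\gamma)<\beta+\gamma.$$

So $f<J$ at every non-nested pair with $J<\eta$, a contradiction. □

### A.3 Perturbations of the Jaccard Distance

The measures in this subsection are nonnegative and vanish on equal vectors. It therefore suffices to check Triangle Inequality for pairwise distinct $x,y,z$. In that case all three profiles exist.

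Let $p,q,r,s,t,v$ be the numbers of coordinates with patterns $x_iy_iz_i=100,\,010,\,001,\,110,\,011,\,101$, respectively, each divided by $|A_x\cup A_y\cup A_z|$. Then $\beta_{xy}=(p+v)/(1-r)$, and similarly for the other profile coordinates. Equivalently,

$$\begin{aligned}\beta_{xy}&=p+v+r\beta_{xy},&\gamma_{xy}&=q+t+r\gamma_{xy},\\ \beta_{yz}&=q+s+p\beta_{yz},&\gamma_{yz}&=r+v+p\gamma_{yz},\\ \beta_{xz}&=p+s+q\beta_{xz},&\gamma_{xz}&=r+t+q\gamma_{xz}.\end{aligned}$$

Adding the first two rows and subtracting the third gives the slack in the triangle inequality for $J$:

$$\sigma:=J_{xy}+J_{yz}-J_{xz}=2v+q(2-J_{xz})+rJ_{xy}+pJ_{yz}.\tag{8}$$

All four terms on the right are nonnegative.

**Lemma A.5.** *The measures $\beta$, $\gamma$, and $\max\{\beta,\gamma\}$ satisfy Triangle Inequality.*

*Proof.* We have $\beta_{xz}\le p+s+q\le\beta_{xy}+\beta_{yz}$ and $\gamma_{xz}\le r+t+q\le\gamma_{xy}+\gamma_{yz}$. The claim for the maximum follows. □

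**Lemma A.6.** *Let $0<\tau\le1$. Let $\psi:[0,1]^2\to\mathbb R_{\ge0}$ be 1-Lipschitz in each variable, nonincreasing in the first, and zero whenever the second is at most $\tau$. Then*

$$F(\beta,\gamma)=\beta+\gamma+\frac{\tau}{20}\big(\psi(\beta,\gamma)+\psi(\gamma,\beta)\big)$$

*defines a metric on each $\{0,1\}^n$.*

*Proof.* Only Triangle Inequality needs proof. Write $\psi_{xy}=\psi(\beta_{xy},\gamma_{xy})$. We show that

$$\psi_{xz}\le\psi_{xy}+\psi_{yz}+10\sigma/\tau.\tag{9}$$

The triple $(z,y,x)$ has the same slack $\sigma$. Adding (9) for the two triples and multiplying by $\tau/20$ therefore proves the lemma.

The assumptions give $\psi\le1$ and

$$\psi(\beta,\gamma)-\psi(\beta',\gamma')\le(\beta'-\beta)_++|\gamma-\gamma'|.$$

Inequality (9) is immediate if $\gamma_{xz}\le\tau$ or $\sigma\ge1/2$, so assume that neither holds. By (8), we have $q,v\le\sigma$ and $r(p+t)\le rJ_{xy}\le\sigma$. Also, $r+t=(1-q)\gamma_{xz}\ge\tau/2$. This leaves two cases.

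*Case 1: $t\ge\tau/4$.* Then $r\le4\sigma/\tau$. Both $\gamma_{xy}$ and $\gamma_{xz}$ lie in $[t,t+q+r]$, and $\beta_{xy}\le\beta_{xz}+v+r$. Hence

$$\psi_{xz}-\psi_{xy}\le q+v+2r\le10\sigma/\tau.$$

*Case 2: $r\ge\tau/4$.* Then $p+t\le4\sigma/\tau$. Both $\gamma_{yz}$ and $\gamma_{xz}$ lie in $[r,r+v+p+t+q]$, and $\beta_{yz}\le\beta_{xz}+q$. Hence

$$\psi_{xz}-\psi_{yz}\le v+2q+p+t\le10\sigma/\tau.\qquad\square$$

**Lemma A.7.** *For $0<\varepsilon\le1$, the measure $f=J-\frac13\min\{\beta,\gamma\}(\varepsilon-J)_+$ is a metric, belongs to $\mathcal J$, and differs from $J$.*

*Proof.* The measure is symmetric, is at least $5J/6$, and satisfies Normalization. It is smaller than $J$ at non-nested pairs with $J<\varepsilon$. For $0<\lambda\le1$ we have $F(\lambda\beta,\lambda\gamma)\le\lambda F(\beta,\gamma)$, which gives (4).

For Triangle Inequality, put $\mu=\min\{\beta,\gamma\}$ and $\omega=(\varepsilon-J)_+\in[0,1]$. Since $J-\mu=\max\{\beta,\gamma\}$, Lemma A.5 gives $\mu_{xy}+\mu_{yz}-\mu_{xz}\le\sigma$. Since $\sigma\ge0$, we have $\omega_{xy}\le\omega_{xz}+J_{yz}$ and $\omega_{yz}\le\omega_{xz}+J_{xy}$. Moreover, by (8),

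$$\mu_{xy}J_{yz}\le(p+v+r\beta_{xy})J_{yz}\le\sigma,\qquad \mu_{yz}J_{xy}\le(r+v+p\gamma_{yz})J_{xy}\le\sigma.$$

Combining these bounds gives

$$\mu_{xy}\omega_{xy}+\mu_{yz}\omega_{yz}-\mu_{xz}\omega_{xz}\le\omega_{xz}(\mu_{xy}+\mu_{yz}-\mu_{xz})+2\sigma\le3\sigma.$$

This is Triangle Inequality for $f$. □

### A.4 Proof of Theorem 4.2

The Jaccard distance satisfies (4), and it satisfies Triangle Inequality by (8). Normalization and $S$-Nesting are immediate.

*Sufficiency.* Suppose that $1\in T$, that $T$ is dense, and that $f$ satisfies the axioms. For $t\in T$, Nesting, (5), and (4) give

$$\max\{g(t),h(t)\}\le F(t/2,t/2)\le g(t/2)+h(t/2)\le\tfrac12\big(g(t)+h(t)\big).$$

Equality must hold throughout. As $g(t/2)\le g(t)/2$ and $h(t/2)\le h(t)/2$, this yields

$$g(t)=h(t)=F(t/2,t/2)=2g(t/2).\tag{10}$$

By continuity (Lemma A.3) and density, (10) holds for every rational $t\in(0,1)$. It also holds at $t=1\in T$. Since $g(1)=1$, Lemma A.3 gives, for every rational $t\in(0,1]$,

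$$g(t)=2^kg(2^{-k}t)\le-2^k\ln(1-2^{-k}t)\xrightarrow[k\to\infty]{}t.$$

So $h(t)=g(t)\le t$, and (5) gives $f\le J$. Finally, (10) gives $F(2^{-k-1},2^{-k-1})=g(2^{-k})=2^{-k}$ for all $k\ge0$. By Lemma A.4, $f=J$.

*Necessity of $1\in T$.* Let $f=1$ if exactly one of the two vectors is zero, and $f=J/2$ otherwise. This is a function of the profile that satisfies (4) and Normalization.

Triangle Inequality is inherited from $J$ if $x,y,z$ are all nonzero or all zero. Otherwise, one of $f(x,y)$ and $f(y,z)$ equals 1, which is the largest value of $f$.

If $1\notin T$, then $x\wedge y$ is nonzero for all $(x,y)\in S$, so $S$-Nesting holds with equality. Yet $f\ne J$.

*Necessity of density.* If $T$ is not dense, then it misses an interval

$$I=[t_0-\varepsilon,t_0+\varepsilon]\subset(2^{-m-1},2^{-m})$$

for some $\varepsilon>0$ and integer $m\ge0$. Put $\tau=2^{-m-1}$ and

$$\chi_0(t)=(\varepsilon-|t-t_0|)_+,\qquad \chi(t)=\sum_{j=0}^m2^j\chi_0(2^{-j}t),\qquad G(t)=t+\frac\tau{20}\chi(t).$$

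The summands of $\chi$ are nonnegative and 1-Lipschitz, and their supports $2^jI$ are disjoint. So $\chi$ is 1-Lipschitz and $G$ is increasing. Also, $\chi$ vanishes on $[0,\tau]$ and at 1.

Define $F(\beta,\gamma)=G(\beta)+G(\gamma)$. Lemma A.6, with $\psi(\beta,\gamma)=\chi(\gamma)$, shows that this is a metric. It satisfies Normalization and differs from $J$. For $t\in[0,1]$, the sum telescopes:

$$\chi(t)-2\chi(t/2)=\chi_0(t)-2^{m+1}\chi_0(2^{-m-1}t)=\chi_0(t).$$

Hence $G(t/2)\le G(t)/2$, which gives (4) because $G$ is increasing. For $t\in T$ we have $\chi_0(t)=0$, so $F(0,t)=F(t,0)=F(t/2,t/2)$. Thus $S$-Nesting holds as well. □

### A.5 Proofs of Theorems 3.7 and 4.3

Each entry below violates the axiom in its row and satisfies the other six. Every entry outside the last row satisfies Independent Symmetry, and hence $S$-Nesting.

| Violated axiom | Theorem 3.7 | Theorem 4.3 |
|---|---|---|
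| Anonymity | $\lvert x_n-y_n\rvert$ | $f_1$ |
| Scaling | $H/n$ | $f_2$ |
| Convergence | $J(\bar x,\bar y)$ | $1$ if $x\ne y$, and $0$ otherwise |
| Zero Convergence / Add Zero | $J$ | $H$ |
| Triangle Inequality | $H^2$ | $J^2$ |
| Normalization | $2H$ | $2J$ |
| $S$-Nesting | $\max\{b,c\}/n$ | $\max\{\beta,\gamma\}$ |

Here $f_1(x,y)$ is the indicator of $\max A_x\ne\max A_y$, with $\max\emptyset=0$. This description gives Triangle Inequality. Equivalently, $f_1$ indicates that the last nonzero coordinate of $x\vee y$ is a disagreement. This gives Scaling, Add Zero, Convergence, Normalization, and Independent Symmetry. Anonymity fails because $f_1((1,0),(1,1))\ne f_1((0,1),(1,1))$.

The measure $f_2$ equals $2J/3$, except that it equals 1 when $u=b+c=1$. Scaling fails because $f_2((0,0),(1,1))=2/3$. Pairs with a common one are never exceptional, so Convergence holds. For Triangle Inequality, we only need to consider $\{A_x,A_z\}=\{\emptyset,\{i\}\}$. Any third set is at $f_2$-distance at least $2/3$ from $\emptyset$ and at least $1/3$ from $\{i\}$, as required.

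The squares violate Triangle Inequality at $(1,0),(1,1),(0,1)$. The measures in the last row satisfy it by Theorem 3.5 and Lemma A.5, and they violate Nesting at every balanced pair. The remaining checks are direct substitutions. □

### A.6 Proofs for Section 5

For $f\in\mathcal H$, let $N$ be its gauge. It is symmetric, and $N(0,1)=N(1,0)=1$.

*Proof of Proposition 5.1.* We have $2\theta=N(1,1)\le2$. By symmetry, assume $b\le c$. Then

$$c-b=N(0,c-b)\le N(b,c)\le N(b,b)+N(0,c-b)=\theta(b+c)+(1-\theta)(c-b).$$

Also, $2\theta(b+c)=N(b+c,b+c)\le N(b,c)+N(c,b)=2N(b,c)$. Dividing by $n$ gives both bounds. They belong to $\mathcal H$ by Theorem 3.5(b), and both equal $\theta$ at $((1,0),(0,1))$. □

*Proof of Proposition 5.2.* For $f\in\mathcal H$, we have $N(b,b)\le2b=N(0,2b)$. For $f\in\mathcal J$, symmetry gives $g=h$. With $t=J(x,y)$, inequalities (5) and (4) give $F(t/2,t/2)\le2g(t/2)\le g(t)$. □

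*Proof of Theorem 5.3.* At a non-nested pair we have $D<H$. If $f\in\mathcal H$ agrees with $H$ at such a pair, the upper bound of Proposition 5.1 forces $\theta=1$. The two bounds then give $f=H$. Conversely, $\max\{b,c\}/n$ belongs to $\mathcal H$ and agrees with $H$ on all nested pairs.

Now suppose that (i) and (ii) hold, and that $f\in\mathcal J$ agrees with $J$ on $P$. Condition (ii), symmetry, and Lemma A.3 give $g(t)=h(t)=t$ for rational $t\in(1/2,1)$. Normalization and symmetry give the same at $t=1$. Every rational in $(0,1]$ has the form $2^{-k}t$ with $t\in(1/2,1]$. So (4) gives $g(t)=h(t)\le t$ everywhere, and (5) gives $f\le J$. By (i) and Lemma A.4, $f=J$.

If (i) fails, there is an $\varepsilon\in(0,1]$ such that all non-nested pairs in $P$ have $J\ge\varepsilon$. The measure of Lemma A.7 then agrees with $J$ on $P$, so $P$ does not identify $J$.

Finally, suppose that (ii) fails at $t_0$. Choose $\varepsilon>0$ so that $[t_0-\varepsilon,t_0+\varepsilon]\subset(1/2,1)$ and no profile of $P$ is within $\ell_1$-distance $\varepsilon$ of $(0,t_0)$ or $(t_0,0)$. Apply Lemma A.6 with $\tau=1/2$ and

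$$\psi(\beta,\gamma)=(\varepsilon-\beta-|\gamma-t_0|)_+.$$

The resulting metric is at least $J$ everywhere and equals $J$ whenever $J\le1/2$, so it satisfies (4). It also satisfies Normalization. Hence it belongs to $\mathcal J$ and agrees with $J$ on $P$, but it exceeds $J$ at profiles near $(0,t_0)$. □
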